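# A Short Proof of the Correctness of Automatic Differentiation for Neural Networks with Bias Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Park, and Aiken (2023) proved that automatic differentiation (AD) returns the derivative of a neural network with bias parameters whenever that derivative exists, and they determined exactly when it exists. Their proof compares the smooth pieces of the network that meet at a point. We give a proof that needs no pieces. To first order, the error of AD is the sum of its errors at the individual activations, weighted by the adjoints of backpropagation. Moving one bias isolates the last term of this sum, and the theorem follows. The argument applies to all locally Lipschitz activations and all acyclic architectures. It also leads to short proofs of their results on Clarke subderivatives and of all their upper bounds over machine-representable parameters.

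## 1. Introduction

AD applies the chain rule to a program even where the hypotheses of that rule fail, and the answer can then be wrong. The program $\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$ computes $x$, yet the convention $\mathrm{ReLU}'(0)=0$ makes AD report slope $0$ at the origin (Kakade & Lee, 2018).

Lee, Park, and Aiken (2023), henceforth LPA, showed that this cannot happen when each neuron has its own bias parameter. Their main theorem says that AD is then correct at *every* parameter where the network is differentiable, whatever slopes it assigns to the kinks of the activations.

The difficulty is that many neurons can sit at kinks at once, so their effects might cancel. LPA rule this out by dividing the parameter space into regions and comparing derivatives across regions. We instead write the error of AD as an explicit sum, with one term per kink. The last term cannot be cancelled, because its bias has no effect on the earlier ones.

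**Summary of results.** For networks *with bias parameters*, we reprove all of LPA's theorems.

- We prove the main theorem together with the exact criterion for differentiability (LPA Theorems 3.2 and 3.5). The whole proof is Appendix A. It has one lemma and uses only matrix algebra and the definition of the derivative.
- We deduce the tight bound on the density of non-differentiable parameters (LPA Theorems 3.3 and 3.4).
- We show that AD with consistent slopes returns a Clarke subderivative (LPA Theorem 3.6).

For networks possibly *without bias parameters*, the same lemma leads to their two upper bounds and two sufficient conditions (LPA Theorems 4.2, 4.4, 4.6, and 4.7).

**Organization.** Section 2 fixes the model. Sections 3 and 4 state the results with and without biases, and Sections 5–7 put them in context. Complete proofs are in the appendices.

## 2. Problem Setup

### 2.1. Notation and Definitions

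We write $Df(x)$ for the Fréchet derivative. A *limiting derivative* of $f$ at $x$ is a limit of $Df(x^n)$ along points of differentiability $x^n\to x$. A *Clarke subderivative* is a convex combination of limiting derivatives. For $\sigma:\mathbb R\to\mathbb R$, let $\mathsf{ndf}(\sigma)$ be the set where $\sigma$ has no derivative (its *kinks*), and let $\mathsf{bdz}(\sigma)$ be the boundary of $\sigma^{-1}(0)$.

### 2.2. Neural Networks

We number the neurons $1,\dots,N$ in order of evaluation.

**Definition 2.1.** A *network* consists of:

- $C^1$ pre-activation functions $\tau_k(z,w)$ on $\mathbb R^N\times\mathbb R^W$, with $\tau_k$ independent of $z_k,\dots,z_N$;
- locally Lipschitz activation functions $\sigma_k:\mathbb R\to\mathbb R$;
- a $C^1$ output map $\ell:\mathbb R^N\to\mathbb R^m$.

At a parameter $w\in\mathbb R^W$, it computes recursively

$$y_k(w)=\tau_k(z(w),w),\qquad z_k(w)=\sigma_k(y_k(w)),\qquad F(w)=\ell(z(w)).\tag{1}$$

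The input datum is fixed and absorbed into $\tau$. The maps $y$ and $z$ are locally Lipschitz, being compositions of such maps.

A network is *layered* if its neurons form consecutive blocks $z^{(1)},\dots,z^{(L)}$, its parameters form blocks $w^{(1)},\dots,w^{(L)}$, and the pre-activations of layer $l$ depend only on $z^{(l-1)}$ and $w^{(l)}$. Here $z^{(0)}$ is the constant input.

LPA consider layered networks with analytic $\tau_k$, where $F$ is the last layer or an analytic function of it. Their activations are continuous and agree, on each of finitely many intervals partitioning $\mathbb R$, with a function analytic on $\mathbb R$. On any compact interval, such an activation has a bounded derivative outside a finite set, so it is locally Lipschitz. Definition 2.1 therefore includes all their networks.

### 2.3. Automatic Differentiation

In place of $\sigma_k'$, AD uses a function $d_k:\mathbb R\to\mathbb R$ that equals $\sigma_k'$ outside $\mathsf{ndf}(\sigma_k)$ and is arbitrary on it. Following LPA, we call $d_k$ *consistent* if its value at each kink is a limiting derivative of $\sigma_k$ there. Consistency is assumed only where stated.

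At a parameter $w$, put $g_k=d_k(y_k(w))$ and

$$A=D_z\tau(z(w),w),\quad B=D_w\tau(z(w),w),\quad C=D\ell(z(w)),\quad G=\mathrm{diag}(g_1,\dots,g_N).$$

The matrix $A$ is strictly lower triangular, so $I-GA$ is invertible. Forward mode solves $J=G(AJ+B)$ row by row and returns $CJ$. Reverse mode solves $\Lambda=C+\Lambda GA$ from the last column to the first and returns $\Lambda GB$. Both therefore return

$$D^{\mathtt{AD}}F(w)=\Lambda GB,\qquad\text{where }\ \Lambda=C(I-GA)^{-1}.\tag{2}$$

The $k$-th column $\lambda_k\in\mathbb R^m$ of $\Lambda$ is the *adjoint* of neuron $k$. LPA denote it by $\partial^{\mathtt{AD}}z_L/\partial z_{l,i}$.

### 2.4. Incorrect and Non-Differentiable Sets

Fix a finite nonempty set $\mathbb M\subseteq\mathbb R$ of machine numbers, and let $\Omega=\mathbb M^W$. The two exceptional sets studied by LPA are

$$\begin{aligned}
\mathsf{inc}_\Omega(F)&=\{w\in\Omega\mid DF(w)\text{ exists and differs from }D^{\mathtt{AD}}F(w)\},\\
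\mathsf{ndf}_\Omega(F)&=\{w\in\Omega\mid DF(w)\text{ does not exist}\}.
\end{aligned}$$

We control both through the neurons that sit at a kink and have a nonzero adjoint:

$$K(w)=\{k\mid y_k(w)\in\mathsf{ndf}(\sigma_k)\text{ and }\lambda_k\neq0\}.$$

## 3. Correctness of AD for Networks with Bias Parameters

**Definition 3.1.** Neuron $k$ *has a bias parameter* if there is a coordinate $b_k$ of $w$ on which neither $\tau_k-b_k$ nor any $\tau_j$ with $j\ne k$ depends. A layer or network *has bias parameters* if each of its neurons has one.

This includes LPA's Definition 3.1. If $e_k\in\mathbb R^W$ is the unit vector of the coordinate $b_k$, then (1) gives, for all $w$ and $t$,

$$y_j(w+te_k)=y_j(w)\ \text{ for } j<k,\qquad y_k(w+te_k)=y_k(w)+t.\tag{3}$$

We use nothing else about biases.

### 3.1. The Incorrect Set and the Criterion for Differentiability

The main theorem combines LPA Theorems 3.2 and 3.5.

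**Theorem 3.2.** *Let $F$ have bias parameters. For every $w\in\mathbb R^W$, the following are equivalent:*

- *(a) $F$ is differentiable at $w$;*
- *(b) every partial derivative $\partial F/\partial b_k$ exists at $w$;*
- *(c) $K(w)=\emptyset$.*

*When they hold, $DF(w)=D^{\mathtt{AD}}F(w)$. In particular, $\mathsf{inc}_\Omega(F)=\emptyset$.*

To describe the proof, let

$$r_k(t)=\sigma_k(y_k(w)+t)-\sigma_k(y_k(w))-g_kt$$

be the error in the linear model that AD uses for the $k$-th activation. Write $\Delta$ for the increment of a quantity from $w$ to $w+h$. We show that every network satisfies

$$\Delta F=D^{\mathtt{AD}}F(w)\,h+\sum_{k\in K(w)}\lambda_k\,r_k(\Delta y_k)+o(\|h\|).\tag{4}$$

If the sum is empty, (4) says that AD returns the derivative. Otherwise, moving the bias of the last neuron in $K(w)$ leaves a single term, and that term is not differentiable. Appendix A gives the full proof.

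### 3.2. Size of the Non-Differentiable Set

By Theorem 3.2, differentiability fails only if some neuron sits at a kink. By (3), at most one value of its bias puts it at a given kink. LPA's counting argument then gives their Theorem 3.3.

**Theorem 3.3.** *If $F$ has bias parameters, then*

$$\frac{|\mathsf{ndf}_\Omega(F)|}{|\Omega|}\le\frac1{|\mathbb M|}\sum_{k=1}^N|\mathsf{ndf}(\sigma_k)|.$$

Their example, which we include for completeness, shows that the bound is sharp up to a factor of two.

**Theorem 3.4.** *Let $n\ge2$ and $1\le\alpha\le|\mathbb M|/(n-1)$ be integers. There is a two-layer scalar network in LPA's class, with bias parameters, $n+1$ neurons, and $\alpha$ kinks in each first-layer activation, for which the left side in Theorem 3.3 is at least half the right side.*

Both proofs are in Appendix B.

### 3.3. Connection to Clarke Subderivatives

The next result, LPA Theorem 3.6, also describes the output of AD where no derivative exists.

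**Theorem 3.5.** *Let $F$ have bias parameters, and let every $d_k$ be consistent. At every $w$, the matrix $D^{\mathtt{AD}}F(w)$ is a limiting derivative of $F$, hence a Clarke subderivative. It equals $DF(w)$ whenever the latter exists.*

By (3), the biases can be adjusted in order to give the pre-activations any prescribed values. We prescribe values at which the true slopes approach those used by AD. See Appendix C.

## 4. Correctness of AD for Networks without Bias Parameters

Formula (4) does not require biases. To count exceptional parameters, however, we need LPA's structural assumption on the layers that lack them.

**Definition 4.1.** Layer $l$ of a layered network is *well-structured biaffine* if each of its neurons satisfies

$$\tau_k=(z^{(l-1)})^{\mathsf T}M_k\,w^{(l)}+c_k$$

for a constant $c_k$ and a matrix $M_k$ in which no column has two nonzero entries.

### 4.1. Bounds for the Two Exceptional Sets

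For a neuron $k$ in layer $l$, define

$$U_k=\begin{cases}\mathsf{ndf}(\sigma_k)&\text{if layer $l$ does not have bias parameters,}\\ \emptyset&\text{otherwise,}\end{cases}$$

$$Z_k=\begin{cases}\mathsf{bdz}(\sigma_k)&\text{if $l<L$ and layer $l+1$ does not have bias parameters,}\\ \emptyset&\text{otherwise.}\end{cases}$$

**Theorem 4.2.** *If every layer of a layered network has bias parameters or is well-structured biaffine, then*

$$\frac{|\mathsf{ndf}_\Omega(F)\cup\mathsf{inc}_\Omega(F)|}{|\Omega|}\le\frac1{|\mathbb M|}\sum_k|\mathsf{ndf}(\sigma_k)\cup Z_k|,
\qquad
\frac{|\mathsf{inc}_\Omega(F)|}{|\Omega|}\le\frac1{|\mathbb M|}\sum_k|U_k\cup Z_k|.$$

These are LPA Theorems 4.2 and 4.4. Neurons with locally constant pre-activations drop out of (4). Among the others, the first to take a value counted on the right side can be moved by a single parameter, so the earlier count applies. See Appendix D.

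### 4.2. Sufficient Conditions for Standard Derivatives and Clarke Subderivatives

**Theorem 4.3.** *In any network, if $K(w)=\emptyset$, then $DF(w)$ exists and equals $D^{\mathtt{AD}}F(w)$.*

This is immediate from (4). It contains LPA Theorem 4.6, whose statement also requires every neuron at a kink to lie in a layer with bias parameters. Their Theorem 4.7 takes the following form.

**Theorem 4.4.** *Let every $d_k$ be consistent, and let $w\in\mathbb R^W$. For each neuron $k$ without a bias parameter, assume that $\sigma_k'$ exists near $y_k(w)$ and is continuous at $y_k(w)$. Then the conclusions of Theorem 3.5 hold at $w$.*

## 5. Related Work

For broad classes of nonsmooth programs, AD is correct almost everywhere (Bolte & Pauwels, 2020; Lee et al., 2020; Mazza & Pagani, 2021). The pointwise and counting statements proved here are, in the layered piecewise-analytic setting, due to LPA.

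Two later works establish Clarke correctness. Park et al. (2024) do so for pointwise activations with distinct biases and minibatch size one, and they give sufficient conditions for shared biases and max-pooling. Baumgärtner and Bethke (2024) treat programs built from smooth functions and absolute values, under the linear independence kink qualification. Their proof uses sign regions, a rank-stability lemma, and the implicit function theorem.

Clarke correctness alone does not give Theorem 3.2, since a limiting derivative can differ from a derivative that exists. For example, $\mathrm{ReLU}(v+u^2)-\mathrm{ReLU}(v)$ has derivative $(0,0)$ at the origin and also has the limiting derivative $(0,1)$ there.

The ingredients of (4) are classical. Linnainmaa (1976) expanded the accumulated rounding error of a program as an adjoint-weighted sum of local errors. We apply that idea with $r_k$ in the role of a rounding error. Triangular systems like (2), and multipliers attached to kinks, are central to piecewise linearization and the abs-normal form (Griewank, 2013; Griewank & Walther, 2016). Our contribution is to observe that this expansion, tested along one bias, is a complete proof of Theorem 3.2.

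## 6. Discussion

**Connections to LPA's proof.** We keep their insight that differentiability forces adjoints to vanish at kinks, and that moving a bias detects this. To carry it out, they:

1. choose a piecewise representation of each activation;
2. attach a region and a differentiable network to each selection of pieces;
3. compute partial derivatives along subsequences that stay in one region;
4. prove by backward induction that all selections active at $w$ have the same derivative;
5. glue the pieces together to obtain the converse.

Lemma A.1 removes the need for all five steps. The triangular use of biases in Appendix C and the descent through zero sets in Appendix D are streamlined versions of their ideas.

**Extensions.** Definition 2.1 allows residual connections and activations with infinitely many kinks. Theorem 3.5 also extends to slopes $g_k$ that are merely Clarke subderivatives. Since $A$ is strictly triangular, $\Lambda GB=\sum_{p=0}^{N-1}C(GA)^pGB$ is affine in each $g_k$ separately. The output of AD is thus a convex combination of outputs for consistent slopes, and hence a Clarke subderivative. For earlier results of this kind, see Park et al. (2024) and Baumgärtner and Bethke (2024, Theorem 9).

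**Limitations.** The Lipschitz assumption cannot be weakened to continuity. With $z_1=b_1^{1/3}$ and $F=z_2=z_1^3+b_2$, we have $\partial F/\partial b_1=1$, while AD reports $0$ at $b_1=0$. Like LPA, we assume exact arithmetic, and a bias shared across neurons or data points does not satisfy Definition 3.1. We do not revisit their lower-bound examples without biases (LPA Theorems 4.3 and 4.5), which are independent of the main theorem.

## 7. Conclusion

The correctness of AD for networks with bias parameters rests on two facts. The error of AD is an adjoint-weighted sum over kinks, and the last term of that sum can be varied alone. Neither fact depends on analyticity, on layers, or on a decomposition into smooth pieces.

## A. Computation of Standard Derivatives

### A.1. Theorems 3.2 and 4.3 (Main Lemma)

**Lemma A.1.** *For every network and every $w$, formula (4) holds as $h\to0$.*

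*Proof.* Since $y$ and $z$ are locally Lipschitz, $\Delta y$ and $\Delta z$ are $O(\|h\|)$. Let $\rho$ be the vector with entries $r_k(\Delta y_k)$. The definition of $r_k$ and the differentiability of $\tau$ and $\ell$ give

$$\Delta z=G\,\Delta y+\rho,\qquad \Delta y=A\,\Delta z+Bh+o(\|h\|),\qquad \Delta F=C\,\Delta z+o(\|h\|).$$

The first two equations yield $(I-GA)\Delta z=GBh+\rho+o(\|h\|)$. Multiply by $\Lambda$, and use $\Lambda(I-GA)=C$ and the third equation:

$$\Delta F=\Lambda GBh+\sum_{k=1}^N\lambda_k\,r_k(\Delta y_k)+o(\|h\|).$$

If $k\notin K(w)$, then either $\lambda_k=0$, or $g_k=\sigma_k'(y_k(w))$ and so $r_k(t)=o(|t|)$. In both cases the $k$-th term is $o(\|h\|)$. ∎

### A.2. Theorems 3.2 and 4.3 (Main Proofs)

*Proof.* If $K(w)=\emptyset$, then (4) states that $F$ is differentiable at $w$ with derivative $D^{\mathtt{AD}}F(w)$. This proves Theorem 4.3, and hence (c)⇒(a) and the final assertions of Theorem 3.2. The implication (a)⇒(b) is trivial.

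For (b)⇒(c), suppose that $K(w)\ne\emptyset$. Let $k=\max K(w)$ and take $h=te_k$. By (3), $\Delta y_k=t$, while $\Delta y_j=0$ for every other $j\in K(w)$. Since $r_j(0)=0$, dividing (4) by $t$ gives

$$\frac{F(w+te_k)-F(w)}{t}=D^{\mathtt{AD}}F(w)\,e_k+\lambda_k\,\frac{r_k(t)}{t}+o(1).$$

As $t\to0$, the quotient $r_k(t)/t$ has no finite limit, because $\sigma_k$ is not differentiable at $y_k(w)$. Since $\lambda_k\neq0$, the left side does not converge either. Thus $\partial F/\partial b_k$ does not exist at $w$. ∎

The last argument uses a bias only at the largest index occurring in the sum (4). We use this observation in Appendices C and D.

## B. Bounds for Networks with Bias Parameters

### B.1. Theorem 3.3 (Main Proof)

*Proof.* By Theorem 3.2, each $w\in\mathsf{ndf}_\Omega(F)$ satisfies $y_k(w)=c$ for some $k$ and some $c\in\mathsf{ndf}(\sigma_k)$. Fix $k$, $c$, and all coordinates other than $b_k$. By (3), at most one value of $b_k$ solves this equation, so it has at most $|\mathbb M|^{W-1}$ solutions in $\Omega$. Sum over $(k,c)$ and divide by $|\Omega|=|\mathbb M|^W$. ∎

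### B.2. Theorem 3.4 (Main Proof)

*Proof.* Choose $X\subseteq\mathbb M$ with $|X|=\alpha$, and let $s(t)=\sum_{x\in X}|t-x|$. Take $n$ first-layer neurons $z_i=s(b_i)$ and one output neuron $F=b_{n+1}+\sum_{i\le n}z_i$ with the identity activation.

With $p=\alpha/|\mathbb M|$, the right side in Theorem 3.3 is $np$. The function $F$ is non-differentiable whenever $b_i\in X$ for some $i\le n$. By Bonferroni's inequality, such parameters have density at least $np-\binom n2p^2$. This is at least $np/2$, because $(n-1)p\le1$. ∎

## C. Computation of Clarke Subderivatives

### C.1. Theorems 3.5 and 4.4 (Main Proofs)

*Proof.* It suffices to prove Theorem 4.4. Under its hypothesis, every neuron in $K(w)$ has a bias. If $DF(w)$ exists, Appendix A.2 therefore gives $K(w)=\emptyset$ and $DF(w)=D^{\mathtt{AD}}F(w)$.

We now show that $D^{\mathtt{AD}}F(w)$ is a limiting derivative. For each neuron $k$ with a bias, choose $t_k^n\to y_k(w)$ such that $\sigma_k'(t_k^n)\to g_k$. Consistency provides such a sequence at a kink, and a constant sequence works elsewhere.

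Construct $w^n$ from $w$ by visiting these neurons in increasing order. At neuron $k$, add $t_k^n-y_k(\tilde w)$ to $b_k$, where $\tilde w$ is the current parameter. By (3), this sets $y_k$ to $t_k^n$ and preserves all earlier pre-activations. Hence $y_k(w^n)=t_k^n$ for every neuron with a bias. By continuity of $y$ and induction on the steps, each added amount tends to $0$. Thus $w^n\to w$.

For large $n$, every $\sigma_k$ is therefore differentiable at $y_k(w^n)$, and $\sigma_k'(y_k(w^n))\to g_k$. This holds by construction for neurons with a bias, and by hypothesis for the others. So $DF(w^n)=D^{\mathtt{AD}}F(w^n)$ by Theorem 4.3, and the matrices $A,B,C,G$ at $w^n$ converge to those at $w$. By (2), $DF(w^n)\to D^{\mathtt{AD}}F(w)$. ∎

## D. Bounds for Networks without Bias Parameters

Call neuron $k$ *frozen* at $w$ if $y_k$ is constant on a neighborhood of $w$ in $\mathbb R^W$.

### D.1. Theorem 4.2 (Main Lemma)

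**Lemma D.1.** *Under the hypothesis of Theorem 4.2, let $T_k\supseteq Z_k$ be subsets of $\mathbb R$. Let $E$ be the set of $w\in\Omega$ at which some unfrozen neuron $k$ has $y_k(w)\in T_k$. Then $|E|\le|\mathbb M|^{W-1}\sum_k|T_k|$.*

*Proof.* Call a neuron $k$ in layer $l$ *movable* at $w$ if its layer has bias parameters or, failing that, if the row vector $v=z^{(l-1)}(w)^{\mathsf T}M_k$ is nonzero.

For fixed $k$ and $c$, at most $|\mathbb M|^{W-1}$ points of $\Omega$ have $k$ movable and $y_k(w)=c$. With a bias, this was shown in Appendix B.1. Otherwise, fix the parameters of the earlier layers, which determine $v$. If $v\neq0$, the equation $v\,w^{(l)}+c_k=c$ determines one coordinate of $w^{(l)}$ from the others, which gives the same count.

Now let $w\in E$, and let $k$ be the *first* unfrozen neuron with $y_k(w)\in T_k$. It suffices to show that $k$ is movable, for then we can sum the count over $k$ and $c\in T_k$.

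Suppose that it is not. Then its layer $l$ does not have bias parameters, and $v=0$. No column of $M_k$ has two nonzero entries, so every entry of $z^{(l-1)}$ that corresponds to a nonzero row of $M_k$ vanishes at $w$. If all these entries vanished near $w$, then $y_k$ would equal $c_k$ near $w$, and $k$ would be frozen.

One of these entries therefore vanishes at $w$ but on no neighborhood of $w$. It cannot be a constant input, so it is $z_j$ for an unfrozen neuron $j$ in layer $l-1$. The point $y_j(w)$ lies in $\sigma_j^{-1}(0)$. By continuity of $y_j$, it does not lie in the interior of that set. Hence $y_j(w)\in\mathsf{bdz}(\sigma_j)=Z_j\subseteq T_j$. Since $j<k$, this contradicts the choice of $k$. ∎

### D.2. Theorem 4.2 (Main Proof)

*Proof.* Let $K^*(w)$ be the set of unfrozen neurons in $K(w)$. A frozen neuron has $r_k(\Delta y_k)=0$ for small $h$, so (4) holds with $K^*(w)$ in place of $K(w)$.

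If $w\in\mathsf{ndf}_\Omega(F)\cup\mathsf{inc}_\Omega(F)$, it follows that $K^*(w)\neq\emptyset$. Lemma D.1 with $T_k=\mathsf{ndf}(\sigma_k)\cup Z_k$ gives the first bound.

If $w\in\mathsf{inc}_\Omega(F)$, then $K^*(w)\neq\emptyset$ and $F$ is differentiable at $w$. By the argument of Appendix A.2, the neuron $k=\max K^*(w)$ cannot have a bias, so $y_k(w)\in U_k$. Lemma D.1 with $T_k=U_k\cup Z_k$ gives the second bound. ∎
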